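# POLYNOMIAL LOWER BOUNDS IN FIXED DIMENSION FOR ALL DETERMINISTIC CONJUGATE GRADIENT FORMULAS WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified secant conditions bring function values into the conjugate gradient parameter, with the aim of carrying the behaviour of the linear method over to general functions. We study how far any such formula can go. The parameter may be any real number computed deterministically from the values and derivatives of the objective along the lines searched so far. For every such rule with exact line search, we construct a smooth strongly convex function of four variables, with condition number at most $\kappa$, on which halving the error takes $\Omega(\kappa^{1/53})$ iterations. A quadratic needs at most four iterations, and a cutting plane method needs $O(\log\kappa)$ evaluations. For smooth convex functions with gradient bounded by $G$ and a minimizer within distance $R$, the best worst-case error after $N$ exact searches is exactly $GR/\sqrt{N+1}$ in every dimension $n\ge3$. An explicit parameter attains this value. For the same class we find the asymptotically sharp constant under worst-case strong Wolfe steps.

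**Mathematics Subject Classification.** 90C25, 90C60, 65K05.

**Keywords.** Conjugate gradient method, line search, modified secant condition, lower complexity bound.

## 1. INTRODUCTION

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth and convex, with minimum value $f^*$. Write $g_k=\nabla f(x_k)$. A conjugate gradient method takes steps
$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.1}$$
The step length is either exact, so that $g_{k+1}^Td_k=0$, or satisfies the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+c_1\alpha_kg_k^Td_k, \tag{1.2}$$
$$|g_{k+1}^Td_k|\le -c_2\,g_k^Td_k, \tag{1.3}$$
with $0<c_1<c_2<1$. The directions obey
$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0. \tag{1.4}$$
With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, three well-known parameters [10, 13, 5] are
$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{\rm DL}=\frac{g_{k+1}^T(y_k-\tau s_k)}{d_k^Ty_k}.$$
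Many others are surveyed in [12].

With exact searches, these methods minimize a strictly convex quadratic in at most $n$ steps, however ill-conditioned it is. Finite termination has been extended to nonlinear scalings of quadratics [2] and to conic functions [15]. Restarted methods also converge $n$-step quadratically near a nondegenerate solution [4]. For general functions, Fatemi [9] chose $\beta_k$ by penalizing departures from the identities of the linear method, and Abdollahi and Fatemi [1] added function values to this construction. One would like to know whether a sufficiently well-informed formula can keep the method insensitive to conditioning, at least when $n$ is small.

The known negative results do not decide this. Nemirovsky and Yudin [18] and Das Gupta *et al.* [6] give slow examples for particular formulas. Kuruzov *et al.* [14] prove a bound linear in the condition number, in fixed dimension, for exact minimization over subspaces such as $\mathrm{span}\{g_{k+1},d_k\}$. Ma and Zhang [16] treat heavy-ball schedules fixed in advance. Oracle lower bounds [8, 18] cover adaptive methods, but their polynomial rates require a dimension that grows with the number of iterations. In fixed dimension cutting plane methods converge linearly, so a polynomial lower bound has to come from the recurrence (1.4) itself.

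Our results apply to every deterministic rule that computes $\beta_k$ from information along the lines already searched. There is no restriction on its sign, memory or cost.

- With exact searches and $n\ge4$, every rule needs $\Omega(\kappa^{1/53})$ iterations to halve the error on some strongly convex function with condition number at most $\kappa$ (Theorem 4.1). The exponent is not optimized. The theorem excludes every iteration bound of the form $C(n)\kappa^{o(1)}$.
- For convex functions with bounded gradient and $n\ge3$, we find the optimal worst-case error. The value is exact for exact searches and asymptotically sharp for worst-case strong Wolfe steps (Corollary 5.3). Objectives of this kind arise in image restoration when absolute values are smoothed.
- On the latter class, with exact searches, knowing the outcome of all possible choices for the next $j$ iterations does not improve the rate if $n\ge j+3$ (Theorem 5.4).

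Section 2 defines the rules under study. Section 3 gives the parameter that attains the upper bounds. The lower bounds are proved in Sections 4 and 5, and Section 6 compares them with cutting plane methods and with the case $n=2$.

## 2. A BRIEF REVIEW

The modified secant condition of Zhang *et al.* [22], in the form used by Yabe and Takano [21], corrects $y_k$ by a term proportional to
$$\theta_k=6\big(f(x_k)-f(x_{k+1})\big)+3(g_k+g_{k+1})^Ts_k.$$
In [1] it serves to predict the future gradient $g_{k+2}$ in the penalty problem
$$\min_{\beta_k}\ g_{k+1}^Td_{k+1}+M\big((g_{k+2}^Ts_k)^2+(d_{k+1}^Ty_k)^2\big) \tag{2.1}$$
of [9]. The resulting formula uses only information gathered on the search lines
$$L_i=x_i+\mathbb Rd_i,\qquad i\le k.$$
This is the only property of a formula that we shall use.

**Definition 2.1.** A *rule* is a deterministic choice of real numbers $\beta_k$ with the following property. Suppose that $\tilde f$ agrees with $f$ on an open set containing the lines $L_0,\dots,L_k$ of the run on $f$, and that $x_0,\alpha_0,\dots,\alpha_k$ are the same. Then $\beta_0,\dots,\beta_k$ are the same for both functions.

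A rule may therefore use function values and derivatives of all orders at every point of these lines. It may restart, and it may know the number $N$ of iterations and the constants of the function class. If $g_k=0$, the run stops and later iterates are taken to be $x_k$.

We use two classes of $C^\infty$ functions on $\mathbb R^n$:

- $\mathcal S_n(\kappa)$ consists of those with $I\preceq\nabla^2f\preceq\kappa I$.
- $\mathcal F_n(G,R)$ consists of those with positive definite Hessian, $\|\nabla f\|\le G$, and a minimizer $x^*$ satisfying $\|x^*-x_0\|\le R$.

Two forms of (1.4) will be useful. Put $u_k=d_k/\|d_k\|$. For a fixed $k$, let $p_i=\beta_i\cdots\beta_{k-1}d_i/\|d_k\|$ for $0\le i\le k$, and let $p_{-1}=0$. There are scalars $a_i$ such that
$$p_i=p_{i-1}-a_ig_i,\qquad p_k=u_k. \tag{2.2}$$
With exact searches $g_i\perp d_{i-1}$, and hence, for $i\ge1$ and suitable angles $\phi_i$,
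$$\|p_i\|^2=\|p_{i-1}\|^2+\|p_i-p_{i-1}\|^2,\qquad u_i=\cos\phi_i\,u_{i-1}-\sin\phi_i\,\frac{g_i}{\|g_i\|}. \tag{2.3}$$

Both lower bounds use the resisting oracle idea of [18]: the objective is changed during the run, in places that the rule has not yet seen.

## 3. A NEW FORMULA FOR $\beta_k$

We first record what a rule can achieve. Put
$$\nu=\frac{1-c_2}{1+c_2},$$
with $c_2=0$ and $\nu=1$ for exact searches.

**Algorithm 3.1.**

- Step 1. Set $\eta_0=\eta=(R/G)\sqrt{\nu/(N+1)}$, $d_0=-g_0$ and $k=0$. Stop whenever a gradient vanishes.
- Step 2. Compute $x_{k+1}$ by an exact or a strong Wolfe search.
- Step 3. Compute
$$\eta_{k+1}=\eta+\frac{\max\{0,(\eta_k-\alpha_k)g_{k+1}^Td_k\}}{\|g_{k+1}\|^2},\qquad \beta_k=\frac{\eta_k-\alpha_k}{\eta_{k+1}}. \tag{3.1}$$
- Step 4. Form $d_{k+1}$ by (1.4), increase $k$ and return to Step 2.

With exact searches, (3.1) is simply $\beta_k=1-\alpha_k/\eta$. The idea is to aim each search line at an auxiliary subgradient iterate. Such couplings appear in [19, 20], and Drori and Taylor [7] obtained the bound $GR/\sqrt{N+1}$ for a line search method of a different form. The point here is that the coupling fits the recurrence (1.4).

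**Theorem 3.2.** *For $f\in\mathcal F_n(G,R)$, Algorithm 3.1 generates descent directions and*
$$f(x_N)-f^*\le\frac{GR}{\sqrt{\nu(N+1)}}+\frac{c_2\,GR}{c_1(1-c_2)(N+1)}. \tag{3.2}$$
*With exact searches the second term is absent.*

*Proof.* We may assume that $g_0,\dots,g_N$ are nonzero. Let $z_0=x_0$ and $z_{k+1}=x_k+\eta_kd_k$. By (1.4) and (3.1),
$$z_{k+1}=z_k-\eta_kg_k=\bar z_k-\eta g_k,$$
where $\bar z_k$ is the projection of $z_k$ onto the half-space $\{z:g_k^T(z-x_k)\le0\}$. This half-space contains $x^*$. Put
$$r_k=g_k^T(x_k-\bar z_k)=\max\{0,g_k^T(x_k-z_k)\}.$$
Then $-\eta_kg_k^Td_k=r_k+\eta\|g_k\|^2>0$, which proves descent. Convexity gives
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-2\eta\big(f(x_k)-f^*-r_k\big)+\eta^2G^2.$$
We sum over $0\le k\le N$ and use the monotonicity of $f(x_k)$ to get
$$(N+1)\big(f(x_N)-f^*\big)\le\frac{R^2}{2\eta}+\frac{\eta G^2(N+1)}2+\sum_{k=0}^Nr_k. \tag{3.3}$$
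Now $r_0=0$ and $r_{k+1}\le|\eta_k-\alpha_k|\,|g_{k+1}^Td_k|$. For exact searches all $r_k$ vanish. Otherwise (1.2) and (1.3) give
$$r_{k+1}\le c_2(r_k+\eta G^2)+\frac{c_2}{c_1}\big(f(x_k)-f(x_{k+1})\big).$$
Since $f(x_0)-f^*\le GR$, it follows that $(1-c_2)\sum r_k\le c_2\eta G^2N+c_2GR/c_1$. Substituting this and the value of $\eta$ in (3.3) proves (3.2). $\square$

## 4. A LOWER BOUND FOR STRONGLY CONVEX FUNCTIONS

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $n\ge4$, $N\ge1$ and $\kappa\ge CN^{53}$. For every starting point and every rule with exact line search, there is $f\in\mathcal S_n(\kappa)$ such that*
$$f(x_N)-f^*>\tfrac12\big(f(x_0)-f^*\big)\qquad\text{and}\qquad \|g_k\|\ge\tfrac12\|g_0\|\quad(k\le N).$$

The function describes a long round tube with the minimizer at its far end. Fast progress requires a search line almost parallel to the axis. For a rotationally symmetric function, the recurrence (2.2) conserves angular momentum about the axis, as in Clairaut's relation for geodesics. We add a small tilt across the tube and turn it after every step that makes noticeable progress. Any attempt to align the line with the axis then creates angular momentum, and this prevents the alignment.

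It is enough to treat $n=4$ and $x_0=0$, since extra variables can be given a separate quadratic term and then stay at zero. The rule is arbitrary, so a fixed rescaling of $f$ is also immaterial. Write $x=(t,w)\in\mathbb R\times\mathbb R^3$, and denote the two parts of a vector $d$ by $d^t$ and $d^w$.

### 4.1. A family of functions

Let $b>0$ be a sufficiently small absolute constant. In this section, constants in $O(\cdot)$ are independent of $b$ and $N$. Set
$$\ell=\frac{b^2}{N^4},\qquad \varepsilon=\frac{b\ell}{N},\qquad \sigma=\frac{b\varepsilon^3}{\sqrt N},\qquad T=\frac N{b\sigma}=b^{-11}N^{33/2}.$$
Fix a smooth convex function $\psi$ on $\mathbb R$ with bounded second derivative, such that $\psi=0$ on $(-\infty,1]$ and $\psi(2)\ge1$. Define
$$F(t,w)=\frac{(t-T)^2}{2T}+\frac{\|w\|^2}2+T\psi(\|w\|).$$
Also fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\zeta'\ge1$ on $[1/3,2/3]$.

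Choose a unit vector $e^{(0)}\in\mathbb R^3$. A *switch* consists of an interval $[r_i-\ell,r_i]\subset(0,T/2)$ and a unit vector $e^{(i)}\in\mathbb R^3$. Given at most $N$ switches with disjoint intervals and $r_1>r_2>\cdots$, define
$$\Phi(T)=T,\qquad \Phi'(r)=1-\frac1{10N}\sum_i\zeta\Big(\frac{r_i-r}\ell\Big),$$
$$e(r)=e^{(0)}+\sum_i\big(e^{(i)}-e^{(i-1)}\big)\,\zeta\Big(\frac{3(r_i-r)}\ell-1\Big),$$
$$f(x)=\Phi(F(x))+\varepsilon\,e(F(x))^Tw. \tag{4.1}$$
Then $0.9\le\Phi'\le1$, $\Phi''\ge0$, $\Phi(r)\ge r$, $\|e(r)\|\le1$ and $f(0)=F(0)=T/2$. Appending a switch with upper end $r_i$ does not change $f$ on $\{F>r_i\}$.

**Lemma 4.2.** *If $F(x)\le T/2$ or $f(x)\le T/2$, then $\|w\|\le2$. Moreover,*
$$\tfrac12\,\mathrm{diag}(1/T,I_3)\preceq\nabla^2f\preceq O\big(T^2/(N\ell)\big)I. \tag{4.2}$$

*Proof.* If $\|w\|>2$, both $F$ and $f$ are at least $F-\varepsilon\|w\|\ge T$. This proves the first claim.

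We have $\mathrm{diag}(1/T,I_3)\preceq\nabla^2F\preceq O(T)I$. When $F(x)$ lies outside the switch intervals, $\nabla^2f=\Phi'\nabla^2F$, and (4.2) holds.

When $F(x)$ lies in a switch interval, $\|w\|\le2$ and $\|\nabla F\|=O(T)$. For a vector $\xi$, put $z=\nabla F^T\xi$. Then
$$\xi^T\nabla^2f\,\xi=(\Phi'+\varepsilon w^Te')\,\xi^T\nabla^2F\,\xi+(\Phi''+\varepsilon w^Te'')z^2+2\varepsilon z\,(e')^T\xi^w.$$
Here $\varepsilon\|e'\|=O(b)$, $\varepsilon\|e''\|=O(b/(N\ell))$ and $\Phi''=O(1/(N\ell))$, which gives the upper bound.

The lower bound is clear where $e'=e''=0$. Elsewhere $\Phi''\ge1/(10N\ell)$. For small $b$, the first coefficient is then at least $0.8$, the second is at least $1$, and the last term is at most $z^2+0.1\|\xi^w\|^2$ in absolute value. The lower bound follows. $\square$

Since $T^3/(N\ell)=b^{-35}N^{105/2}$, we have $2Tf\in\mathcal S_4(CN^{53})$ once $b$ is fixed.

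### 4.2. Choice of the switches

Start with no switches. Put $m_{-1}=T/2$, and let $m_k$ be the minimum of $F$ on $L_0\cup\dots\cup L_k$. Call $L_k$ *long* if $m_k\le m_{k-1}-3\ell$, and *short* otherwise.

For $k=0,\dots,N-1$, run the rule on the current function until it produces $L_k$. If this line is long, append a switch with interval $[m_{k-1}-2\ell,\,m_{k-1}-\ell]$. Choose its unit vector orthogonal to the $w$-parts of all points of $L_k$. This is possible because those parts span at most a plane in $\mathbb R^3$.

The change leaves $f$ intact on an open set containing $x_0,L_0,\dots,L_{k-1}$. By Definition 2.1 it does not affect $L_0,\dots,L_k$. From now on $f$ is the final function, and $x_k=(t_k,w_k)$ is the run on it. Lemma 4.4 will show that the run does not stop early.

Divide the indices into *blocks*, placing $k$ and $k+1$ in the same block exactly when $L_k$ is short.

**Lemma 4.3.** *Put $\delta_k=1-t_k/T$.*

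*(a) We have*
$$g_k=\big(-\gamma_k\delta_k,\ \gamma_k\lambda_kw_k+\varepsilon e_k\big), \tag{4.3}$$
*where $\lambda_k$ is a scalar that equals $1$ if $\|w_k\|\le1$. The number $\gamma_k\in[0.9,1]$ and the unit vector $e_k$ are constant on each block.*

*(b) If $j\ge1$ is the first index of a block, then $e_j\perp w_j$ and $e_j\perp d_{j-1}^w$.*

*(c) If $L_k$ is short, then $\|w_{k+1}-w_k\|$ and $|\delta_{k+1}-\delta_k|$ are at most $4b/N^2$.*

*Proof.* By Lemma 4.2, $|f-\Phi\circ F|\le2\varepsilon$ at every iterate and at a point $y$ where $m_{k-1}$ is attained. Exactness and monotonicity give $f(x_k)\le f(y)$. Since $\Phi'\ge0.9$, we obtain
$$m_{k-1}\le F(x_k)\le m_{k-1}+5\varepsilon. \tag{4.4}$$
As $5\varepsilon<\ell$, the value $F(x_k)$ lies strictly below the switch intervals of $L_0,\dots,L_{k-1}$ and strictly above all later ones. So $\Phi'$ and $e$ are constant near $F(x_k)$, with the values set by the most recent switch. This proves (a) and (b).

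If $L_k$ is short, (4.4) gives $f(x_k)-f(x_{k+1})\le3\ell+9\varepsilon\le4\ell$. By exactness and (4.2),
$$f(x_k)-f(x_{k+1})\ge\tfrac14\big(\|w_{k+1}-w_k\|^2+T(\delta_{k+1}-\delta_k)^2\big).$$
Since $T\ge1$ and $\sqrt\ell=b/N^2$, part (c) follows. $\square$

### 4.3. The search lines cannot align with the axis

Let $\sigma_k=\|u_k^w\|$, the sine of the angle between $L_k$ and the $t$-axis.

**Lemma 4.4.** *We have $\sigma_k\ge\sigma$ for $k<N$. For $k\le N$ we have $|t_k|\le4bT$ and $g_k\ne0$.*

*Proof.* Suppose that $\sigma_i\ge\sigma$ for all $i<k$. Since $\|w_i\|\le2$, each of these steps changes $t$ by at most $4/\sigma$. Hence
$$|t_i|\le4bT,\qquad|\delta_i-1|\le4b\qquad(i\le k), \tag{4.5}$$
and $g_k\ne0$ by (4.3). We assume that $k<N$ and $\sigma_k<\sigma$, and derive a contradiction.

Call a block *inner* if $\|w_j\|\le1/4$ at its first index $j$, and *outer* otherwise.

*Step 1. If $i\le k$ lies in an inner block, then $\sigma_i\ge\varepsilon/2$.*

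The line $L_0$ has direction $(1,-\varepsilon e^{(0)})$. Evaluating $F$ at $x_0+d_0$ shows that it is long. So the first block is $\{0\}$, it is inner, and $\sigma_0\ge\varepsilon/2$.

Now consider an inner block with first index $j\ge1$ and constants $\gamma,e$. For $j\le h\le i$, put $\bar w_h=w_h+\varepsilon e/\gamma$. By Lemma 4.3 and (4.5),
$$g_h=\gamma(-\delta_h,\bar w_h),\qquad\|\bar w_h\|\le\delta_h/2.$$
Since $g_j\perp u_{j-1}$, we have $|u_{j-1}^t|\le\sigma_{j-1}/2$, and so $\sigma_{j-1}\ge2/\sqrt5$.

Let $M_h=\bar w_h\times u_{h-1}^w$. By Lemma 4.3(b), $w_j\times u_{j-1}^w$ is parallel to $e$, while $e\times u_{j-1}^w$ is orthogonal to $e$ and has norm $\sigma_{j-1}$. Hence $\|M_j\|\ge2\varepsilon/\sqrt5$.

For $j\le h<i$, the vector $\bar w_{h+1}-\bar w_h$ is a multiple of $u_h^w$. Thus (2.3) gives
$$M_{h+1}=\bar w_h\times u_h^w=\cos\phi_h\,M_h.$$
Furthermore, by Lemma 4.3(c),
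$$\|g_h\|\,|\sin\phi_h|=|(g_{h+1}-g_h)^Tu_h|\le8b/N^2.$$
It follows that $\|M_i\|\ge(1-O(b))\,2\varepsilon/\sqrt5$.

The vector $u_i$ lies in the plane with orthonormal basis $u_{i-1}$, $g_i/\|g_i\|$. Up to sign, the cross product of the $w$-parts is the same for all orthonormal bases of this plane. Using a basis that contains $u_i$, we obtain
$$\sigma_i\ge\frac{\|g_i^w\times u_{i-1}^w\|}{\|g_i\|}\ge\frac{2\|M_i\|}{\sqrt5\,\delta_i}\ge\Big(\frac45-O(b)\Big)\varepsilon\ge\frac\varepsilon2.$$

*Step 2. Alignment requires a net change in the axial component.*

By Step 1, $k$ lies in an outer block. Let $l<k$ be the last index that lies in an inner block. With the vectors $p_i$ of (2.2), put
$$A_i=p_i^t-p_{i-1}^t,\qquad\Theta=\big(1-(p_l^t)^2\big)^{1/2}.$$
Unmarked sums below run over $l<i\le k$. By (2.3), $\|p_i\|$ is nondecreasing and at most $1$. Since $(p_l^t)^2=\|p_l\|^2(1-\sigma_l^2)$, we get
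$$\Theta\ge\sigma_l\ge\varepsilon/2\ge2\sigma_k,\qquad\sum\|p_i-p_{i-1}\|^2=1-\|p_l\|^2\le\Theta^2. \tag{4.6}$$
Consequently,
$$\Big|\sum A_i\Big|\ge|p_k^t|-|p_l^t|\ge\tfrac12(\Theta^2-\sigma_k^2)\ge\tfrac14\Theta^2. \tag{4.7}$$

Next we bound the total variation. By (4.6), $\sum\|p_i-p_{i-1}\|\le\sqrt N\Theta$. Hence $\|p_i^w\|\le\sigma_k+\sqrt N\Theta\le2\sqrt N\Theta$ for $l\le i\le k$. If $\Theta\le1/2$, then $\|p_i\|\ge|p_l^t|\ge1/2$, and so
$$\sigma_i\le4\sqrt N\Theta\qquad(l\le i\le k).$$
This inequality is trivial if $\Theta>1/2$. Since $p_i-p_{i-1}\perp u_{i-1}$, Bessel's inequality for the unit vector of the $t$-axis gives $|A_i|\le\sigma_{i-1}\|p_i-p_{i-1}\|$. Therefore
$$\sum|A_i|\le4N\Theta^2. \tag{4.8}$$

*Step 3. This change creates angular momentum.*

Put $J_i=w_i\times p_i^w$. Both $w_i-w_{i-1}$ and $p_{i-1}^w$ are multiples of $d_{i-1}^w$, so $J_{i-1}=w_i\times p_{i-1}^w$. By (2.2) and (4.3), $A_i=a_i\gamma_i\delta_i$ and
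$$J_i-J_{i-1}=-\frac{\varepsilon A_i}{\gamma_i\delta_i}\,w_i\times e_i. \tag{4.9}$$

The indices $l+1,\dots,k$ form at most $N$ outer blocks, the last one being cut off at $k$. Let $B$ be one of them, with first index $j$, and let $\Delta_B$ be the sum of (4.9) over $B$. Then $\Delta_B\perp e_j$, while $J_{j-1}$ is parallel to $e_j$ by Lemma 4.3(b). Applying Pythagoras' theorem block by block gives
$$\|J_k\|^2=\|J_l\|^2+\sum_B\|\Delta_B\|^2. \tag{4.10}$$

On $B$ we have $\|w_i/\delta_i-w_j/\delta_j\|=O(b/N)$ by Lemma 4.3(c). Also $\|w_j\times e_j\|=\|w_j\|>1/4$. Hence
$$\|\Delta_B\|\ge\varepsilon\Big(\frac15\Big|\sum_{i\in B}A_i\Big|-O(b/N)\sum_{i\in B}|A_i|\Big).$$
We sum over the blocks and use (4.6)–(4.8), (4.10) and the Cauchy–Schwarz inequality:
$$\sqrt N\,\|J_k\|\ge\sum_B\|\Delta_B\|\ge\varepsilon\Theta^2\Big(\frac1{20}-O(b)\Big)\ge\frac{\varepsilon^3}{160}.$$
On the other hand, $\sqrt N\|J_k\|\le2\sqrt N\sigma_k<2b\varepsilon^3$. For small $b$ this is a contradiction, and the lemma follows by induction. $\square$

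*Proof of Theorem 4.1.* By Lemma 4.4,
$$f(x_N)\ge F(x_N)-2\varepsilon\ge(1-4b)^2\,T/2-2\varepsilon.$$
So the run lowers $f$ by at most $4bT+2\varepsilon$. Evaluating $f$ at $(T,0)$ gives
$$f(x_0)-f^*\ge\Phi(T/2)-\Phi(0)\ge0.45\,T.$$
Finally, $\|g_k\|\ge0.9(1-4b)$ and $\|g_0\|=\sqrt{1+\varepsilon^2}$. For small $b$, both assertions hold for the function $2Tf$. $\square$

## 5. THE OPTIMAL ERROR FOR CONVEX FUNCTIONS WITH BOUNDED GRADIENT

When no bound on the curvature is imposed, three variables suffice and the constant can be determined. We use a valley whose floor is moved out of the way of each new search line.

Fix $\mu\in(0,1)$. A convex function $h$ on $\mathbb R^{n-1}$ is *pointed at $a$* if it equals $\gamma\|w-a\|$ plus a constant near $a$, and if away from $a$ it is $C^\infty$ with $1-\mu<\|\nabla h\|\le1$. Let $B$ be an open ball centred at $a$. A *completion* of $(h,B)$ is a $C^\infty$ convex function that has gradient norm at most $1$ and equals $h$ outside $B$.

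**Lemma 5.1.** *Such a pair $(h,B)$ has a completion. Moreover, for every $a'$ close enough to $a$, there is a function pointed at $a'$ that equals $h$ outside $B$.*

*Proof.* We may assume that $a=0$ and that $h=\gamma\|w\|$ on a ball $\{\|w\|\le r\}\subset B$. For $0\le\gamma'<\gamma$, put
$$\tau=(\gamma-\gamma')r/8,\qquad \hat h(w)=\gamma'\|w-a'\|+4\tau,\qquad\text{where }\|a'\|\le\tau.$$
Let $\chi$ be a smooth convex function with $\chi(s)=|s|$ for $|s|\ge\tau$. On the ball of radius $r$, replace $h$ by
$$\tfrac12\big(h+\hat h+\chi(h-\hat h)\big).$$
This is a convex nondecreasing function of $(h,\hat h)$, so it is convex in $w$.

The difference $h-\hat h$ is within $\tau$ of $(\gamma-\gamma')(\|w\|-r/2)$. Hence the new function equals $\hat h$ for $\|w\|\le r/4$ and equals $h$ for $\|w\|\ge3r/4$. Being locally convex, it is convex. On the annulus in between it is smooth, and its gradient is a convex combination of $\nabla h$ and $\nabla\hat h$.

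The choice $\gamma'=0$ gives a completion. For the second claim, take $\gamma'\in(1-\mu,\gamma)$. On the annulus, the radial component of $\nabla h$ is $\gamma$, and that of $\nabla\hat h$ tends uniformly to $\gamma'$ as $a'\to0$. So the gradient norm exceeds $1-\mu$ for small $a'$. $\square$

For $0\le c_2<1$, consider the step lengths determined by
$$g_{k+1}^Td_k=c_2\,g_k^Td_k. \tag{5.1}$$
These steps are exact if $c_2=0$. Otherwise they satisfy (1.3), and by convexity they satisfy (1.2) for every $c_1<c_2$.

**Theorem 5.2.** *Let $n\ge3$ and $N\ge1$. For every rule that generates descent directions with the steps (5.1),*
$$\sup_{f\in\mathcal F_n(G,R)}\big(f(x_N)-f^*\big)\ge\frac{GR}{\sqrt{2+\nu(N-1)}}.$$

*Proof.* By scaling, take $G=R=1$. Fix $\delta>0$ with $\delta^2(2+\nu(N-1))<1$, and put $\omega=\sqrt{1-\delta^2}$. Write $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$. For small $\mu>0$, choose coordinates so that $x_0=(0,w_0)$ with $\|w_0\|=\mu$, and consider
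$$f(t,w)=\omega\Big[(1-\mu)h(w)+\mu\sqrt{1+\|w\|^2}\Big]+\delta\sqrt{\mu^2+(t-1+2\mu)^2}. \tag{5.2}$$
Let $h_{-1}(w)=\|w\|$ and $B_{-1}=\{\|w\|<\mu/2\}$. For every completion $h$ of this pair, $f$ has a positive definite Hessian and gradient norm at most $1$. Its minimizer lies in $\{1-2\mu\}\times B_{-1}$. Hence $f\in\mathcal F_n(1,1)$.

*Construction of $h$.* We build pairs $(h_k,B_k)$ such that all their completions give the same lines $L_0,\dots,L_k$, and the $w$-projections of $x_0$ and of these lines miss the closure of $B_k$.

Given such a pair, the functions (5.2) agree near $x_0$ and near these lines, and their gradients do not vanish there. So they all give the same line $L_{k+1}$. Its projection is closed and has empty interior, because $n-1\ge2$. By Lemma 5.1 there is a function $h_{k+1}$, equal to $h_k$ outside $B_k$, that is pointed at a point of $B_k$ off this projection. Choose $B_{k+1}\subset B_k$ centred at that point, with closure missing the projection. Every completion of the new pair is a completion of the old one, so the induction continues.

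Let $h$ be a completion of $(h_{N-1},B_{N-1})$. At $x_0,\dots,x_N$ we then have
$$|g^t|\le\delta,\qquad(1-3\mu)\omega\le\|g^w\|\le\omega. \tag{5.3}$$

*The iterates barely move.* As $\mu\to0$, the function $f$ converges locally uniformly to
$$f^0(t,w)=\omega\|w\|+\delta|t-1|.$$
We show by induction that $x_k\to0$ for $k\le N$. Suppose this holds for $x_0,\dots,x_k$, where $k<N$. By (5.2) and (5.3), $g_i^t\to-\delta$ and $\|g_i\|\to1$ for $i\le k$.

With the vectors of (2.2), put $\pi_i=-g_i^Tp_i$ and $\pi_{-1}=0$. Condition (5.1) gives $g_i^Tp_{i-1}=-c_2\pi_{i-1}$. Hence
$$a_i=\frac{\pi_i-c_2\pi_{i-1}}{\|g_i\|^2},\qquad\|p_i\|^2-\|p_{i-1}\|^2=\frac{\pi_i^2-c_2^2\pi_{i-1}^2}{\|g_i\|^2}.$$
Summing the second identity shows that the $\pi_i$ stay bounded and that
$$\pi_k^2+(1-c_2^2)\sum_{i<k}\pi_i^2=1+o(1).$$
The first identity and the Cauchy–Schwarz inequality now give
$$|u_k^t|=\delta\Big|\pi_k+(1-c_2)\sum_{i<k}\pi_i\Big|+o(1)\le\delta\sqrt{1+\nu k}+o(1).$$

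By the choice of $\delta$, every limit point $u$ of $u_k$ has $|u^t|<\omega$, and therefore $\|u^w\|>\delta$. For each $s>0$,
$$f^0(su)-f^0(0)\ge s\big(\omega\|u^w\|-\delta|u^t|\big)>0.$$
Thus $f(x_k+su_k)>f(x_k)$ for small $\mu$. The step decreases $f$, so convexity forces $\|x_{k+1}-x_k\|<s$. This proves $x_{k+1}\to0$.

Finally, $f(x_N)-f^*\ge f(x_N)-f(1,0)\to\delta$. Letting $\delta$ approach its upper limit completes the proof. $\square$

Theorems 3.2 and 5.2 combine as follows.

**Corollary 5.3.** *Let $n\ge3$ and $N\ge1$. With exact line search,*
$$\min_{\rm rules}\ \sup_{f\in\mathcal F_n(G,R)}\big(f(x_N)-f^*\big)=\frac{GR}{\sqrt{N+1}}.$$
*For fixed $0<c_1<c_2<1$, take the infimum over rules that generate descent directions, and the supremum over both $f$ and the strong Wolfe steps. The resulting value is*
$$\big(1+O(N^{-1/2})\big)\sqrt{\frac{1+c_2}{1-c_2}}\;\frac{GR}{\sqrt N}.$$

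One might hope to do better by solving (2.1) with the true value of $g_{k+2}$. We show that this does not help when $n\ge4$.

Assume exact searches. Let $x(L)$ be the minimizer of $f$ on a line $L$. A *successor* of $L$ is any line through $x(L)$ whose direction lies in the span of the direction of $L$ and $\nabla f(x(L))$. In particular, $L$ is its own successor.

A rule *looks $j$ steps ahead* if it satisfies Definition 2.1 with $L_0,\dots,L_k$ replaced by all lines obtained from them by passing $j$ times to a successor. The case $j=1$ covers the exact form of (2.1) and the plane search of Miele and Cantrell [17].

**Theorem 5.4.** *Let $j\ge1$, $N\ge1$ and $n\ge j+3$. With exact line search, every rule that looks $j$ steps ahead satisfies*
$$\sup_{f\in\mathcal F_n(G,R)}\big(f(x_N)-f^*\big)\ge\frac{GR}{\sqrt{N+j}}.$$

*Proof.* Use (5.2) with $\delta^2(N+j)<1$. Let $\mathcal L_m$ be the family of lines obtained from $L_i$, where $i=\max\{0,m-j\}$, by passing $m-i$ times to a successor. The parameter $\beta_k$ is determined by $f$ near the lines of $\mathcal L_0,\dots,\mathcal L_{k+j}$. Every line of $\mathcal L_{m+1}$ is a successor of a line of $\mathcal L_m$. Hence $\mathcal L_{m+1}$ is determined by $f$ near the lines of $\mathcal L_0,\dots,\mathcal L_m$.

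We repeat the construction of $h$ with $\mathcal L_m$ in place of $L_m$, for $m\le N+j-1$. We must check that the projection of the union of the lines of $\mathcal L_m$ is closed and has empty interior.

By induction, (5.3) holds on all earlier families, so the gradients there are nonzero. By the implicit function theorem, $\mathcal L_m$ is smoothly parametrized by at most $j$ of the angles in (2.3). The projection is therefore a smooth image of a manifold of dimension at most $j+1<n-1$, and it has measure zero.

By (2.3), (5.3) and the Cauchy–Schwarz inequality, the unit direction $u$ of a line in $\mathcal L_m$ satisfies
$$(u^t)^2\le(m+1)\,\delta^2/(1-3\mu)^2<1$$
for small $\mu$. So $\|u^w\|$ is bounded away from zero. The angles range over a compact set, and it follows that the projection is closed.

Since $\delta^2(N+1)<1$, the rest of the proof of Theorem 5.2 applies with $c_2=0$. $\square$

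## 6. COMPARISONS

The information available to a rule is enough for much faster convergence by other methods. Let $K_0$ be a convex body containing a minimizer, and let
$$K_k=\{x\in K_0:\ g_i^T(x-x_i)\le0\ \text{ for }1\le i\le k\}.$$
The standard cutting plane estimate [3, Section 2.1] is
$$\min_{1\le i\le N}f(x_i)-f^*\le\Big(\frac{\operatorname{vol}K_N}{\operatorname{vol}K_0}\Big)^{1/n}\Big(\max_{K_0}f-f^*\Big). \tag{6.1}$$
By Grünbaum's theorem [11], a cut through the centroid keeps at most the fraction $1-1/\mathrm e$ of the volume.

Take $K_0$ to be a ball centred at $x_0$. On $\mathcal F_n(G,R)$ use the radius $R$, so that the last factor in (6.1) is at most $2GR$. On $\mathcal S_n(\kappa)$ use the radius $\|g_0\|$, so that it is at most $4\kappa^2(f(x_0)-f^*)$. The centre of gravity method thus halves the error on $\mathcal S_n(\kappa)$ in $O(n\log(2\kappa))$ evaluations.

For $n=2$, a conjugate gradient rule with exact searches can do the same. The line $L_0$ passes through the centroid of $K_0$. For $k\ge1$, the line $L_{k-1}$ bounds the $k$th half-plane, so it misses the centroid of $K_k$. Since $g_k$ and $d_{k-1}$ form a basis, some finite $\beta_{k-1}$ sends $L_k$ through that centroid. Every cut is then central.

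Table 1 summarizes the worst-case bounds for exact searches and large $\kappa$.

TABLE 1. The best rule compared with the centre of gravity method.

| Method | Iterations to halve the error on $\mathcal S_n(\kappa)$ | Error on $\mathcal F_n(G,R)$ after $N$ iterations |
|---|---|---|
| Centre of gravity | $O(n\log\kappa)$ | at most $2GR(1-1/\mathrm e)^{N/n}$ |
| Best rule, $n=2$ | $O(\log\kappa)$ | at most $2GR(1-1/\mathrm e)^{N/2}$ |
| Best rule, $n=3$ | not determined here | $GR/\sqrt{N+1}$ |
| Best rule, $n\ge4$ | $\Omega(\kappa^{1/53})$ | $GR/\sqrt{N+1}$ |

## 7. CONCLUSION

With exact line search, no deterministic formula based on the lines already searched avoids a polynomial dependence on the condition number in four or more variables. Function values, modified secant conditions and higher derivatives do not change this. For convex functions with bounded gradient, three variables are already as hard for the recurrence (1.4) as arbitrarily many, and Algorithm 3.1 is optimal under exact searches.

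These are worst-case statements. The hard function depends on the rule and on $N$, so the results do not rank formulas on practical problems. The best exponent in Theorem 4.1 remains open, as do its extensions to three variables, to randomized rules and to inexact searches.

## REFERENCES

[1] F. Abdollahi and M. Fatemi, A new conjugate gradient method based on a modified secant condition with its applications in image processing. *RAIRO Oper. Res.* **55** (2021) 167–187.

[2] W.R. Boland, E.R. Kamgnia and J.S. Kowalik, A conjugate-gradient optimization method invariant to nonlinear scaling. *J. Optim. Theory Appl.* **27** (1979) 221–230.

[3] S. Bubeck, Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.* **8** (2015) 231–357.

[4] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms. *SIAM J. Numer. Anal.* **9** (1972) 248–259.

[5] Y.-H. Dai and L.-Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

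[6] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. Preprint: arXiv:2301.01530 (2023).

[7] Y. Drori and A.B. Taylor, Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* **184** (2020) 183–220.

[8] Y. Drori and M. Teboulle, An optimal variant of Kelley's cutting-plane method. *Math. Program.* **160** (2016) 321–351.

[9] M. Fatemi, A new efficient conjugate gradient method for unconstrained optimization. *J. Comput. Appl. Math.* **300** (2016) 207–216.

[10] R. Fletcher and C.M. Reeves, Function minimization by conjugate gradients. *Comput. J.* **7** (1964) 149–154.

[11] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10** (1960) 1257–1261.

[12] W.W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods. *Pac. J. Optim.* **2** (2006) 35–58.

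[13] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* **49** (1952) 409–436.

[14] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. Preprint: arXiv:2611.00727 (2026).

[15] L. Lukšan, Conjugate gradient algorithms for conic functions. *Apl. Mat.* **31** (1986) 427–440.

[16] J. Ma and J. Zhang, A lower bound for the heavy-ball method on smooth convex functions. Preprint: arXiv:2609.08656 (2026).

[17] A. Miele and J.W. Cantrell, Study on a memory gradient method for the minimization of functions. *J. Optim. Theory Appl.* **3** (1969) 459–470.

[18] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983).

[19] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.* **36** (2021) 773–810.

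[20] Yu. Nesterov and V. Shikhman, Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.* **165** (2015) 917–940.

[21] H. Yabe and M. Takano, Global convergence properties of nonlinear conjugate gradient methods with modified secant condition. *Comput. Optim. Appl.* **28** (2004) 203–225.

[22] J. Zhang, N. Deng and L. Chen, New quasi-Newton equation and related methods for unconstrained optimization. *J. Optim. Theory Appl.* **102** (1999) 147–167.
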